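\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Pb}{\mathbf{P}}

\title{A short proof of uniform consistency of the Kolmogorov test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: Kolmogorov test, uniform consistency, Anderson inequality, Pr\'ekopa--Leindler inequality.

\begin{abstract}
We give a short proof of Ermakov's theorem that the Kolmogorov test is uniformly consistent against distribution functions deviating from the hypothesis by more than $an^{-1/2}$ somewhere in a fixed interior interval. One application of the Pr\'ekopa--Leindler inequality gives an explicit lower bound for the excess of the power over the level. No smoothness, continuity or compactness of the alternatives is needed.
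\end{abstract}

\section{Introduction}

Let $\Im$ be the class of distribution functions of probability measures on $[0,1]$. We observe independent random variables $X_1,\dots,X_n$ with a common distribution function $F\in\Im$ and test
\[
\mathbb H_0: F=F_0 \qquad\text{against}\qquad \mathbb H_n: F\in\Upsilon_n,
\]
where $F_0(x)=x$ and $\Upsilon_n\subset\Im$. The Kolmogorov test rejects $\mathbb H_0$ for large values of $T(\hat F_n)$, where $\hat F_n$ is the empirical distribution function and
\[
T(F)=\sup_{0\le x\le1}|F(x)-F_0(x)|.
\]
The question is whether its power stays above its level by a fixed margin on the whole of $\Upsilon_n$.

The cases $\sqrt n\,T(F_n)\to\infty$ and $\sqrt n\,T(F_n)\to0$ are classical \cite[Ch.~14]{le}. Chibisov \cite{chib} studied the power under local alternatives, and Ingster \cite{ing} considered classes of smooth densities. For several tests of quadratic type, uniform consistency is equivalent to separation from the hypothesis in the normalized distance that generates the test \cite{er1}. This fails for the Kolmogorov test: as in Massey's example \cite{massey}, it can miss a deviation located near an endpoint.

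The main theorem of Ermakov \cite[Theorem 3.3]{er2} says that interior deviations are not missed. It concerns the sets
\begin{equation}\label{ups}
\Upsilon_n(e_1,e_2,a)=\Bigl\{F\in\Im:\ \sqrt n\sup_{e_1\le x\le e_2}|F(x)-F_0(x)|>a\Bigr\},
\end{equation}
where $0<e_1<e_2<1$ and $a>0$, under an additional restriction on $F$. In one version of \cite{er2} the derivatives of $\sqrt n(F-F_0)$ lie in a fixed compact subset of $\mathbb L_2(0,1)$. In another version $F$ is only required to be continuous and strictly increasing. Theorem \ref{main} below treats the whole set \eqref{ups} and so contains both statements.

The problem reduces to comparing the probabilities that a Brownian bridge $b$ and its shift $b+u$ stay in $[-c,c]$. By Anderson's inequality \cite{and}, a shift cannot increase this probability. The difficulty is to get a decrease which is strict and uniform in $u$. Strictness for a fixed shift was studied by Zalgaller \cite{zal} in $\mathbb R^d$ and by Lewandowski, Ryznar and \.Zak \cite{lrz} in Banach spaces. Under the compactness restriction, \cite{er2} extends Zalgaller's second derivative argument by means of the Cameron--Martin theorem and the Ehrhard inequality, and then gets uniformity by compactness. The other version uses orthogonal expansions of the process, followed by limits of dyadic upper and lower envelopes of the shifts.

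We obtain strictness and uniformity in a single step. Proposition \ref{gauss} bounds the decrease from below in terms of the value of $u$ at one point, so the behaviour of $u$ elsewhere plays no role. The reason is as follows. Suppose that two paths $u+y+z$ and $u+y-z$ both stay in $[-c,c]$. Then $z$ stays there too, and wherever $|z|$ is close to $c$, the function $y$ must be close to $-u$. This costs a fixed factor in the Gaussian density.

The tools are not new. It is well known that Anderson's inequality follows from the Pr\'ekopa--Leindler inequality \cite{pre,lei}. Pinelis \cite{pin} used the latter to bound the Gaussian measure of a shifted symmetric convex set in $\mathbb R^d$ through the length of the shift and the width of the set in its direction. Combining the Pr\'ekopa--Leindler inequality with the parallelogram identity is the idea of Maurey's proof of Gaussian concentration \cite{mau}. The contribution of this paper is the one-point bound and the resulting proof of Ermakov's theorem.

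Section \ref{sdef} recalls the definitions. Section \ref{sdf} contains the main theorem and a necessary and sufficient condition that follows from it. Section \ref{sden} gives a consequence for densities. The results of \cite{er2} on maxisets are not considered here. All proofs, including the few lines needed for the Pr\'ekopa--Leindler inequality, are in the Appendix.

We write $\|u\|=\sup_{0\le t\le1}|u(t)|$ for functions and $|x|_\infty=\max_i|x_i|$ for vectors. The Brownian bridge $b$ is the continuous centered Gaussian process on $[0,1]$ with covariance $\min(s,t)-st$.

\section{Basic definitions}\label{sdef}

The Kolmogorov test $K_n$ with critical value $c_n\ge0$ accepts $\mathbb H_0$ when $\sqrt n\,T(\hat F_n)\le c_n$. Let $\alpha(K_n)$ be the probability of rejection under $F_0$, let $\beta(K_n,F)$ be the probability of acceptance under $F$, and put $\beta(K_n,\Upsilon_n)=\sup_{F\in\Upsilon_n}\beta(K_n,F)$.

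By Kolmogorov's theorem, under $\mathbb H_0$ the statistic $\sqrt n\,T(\hat F_n)$ converges in law to $\|b\|$, whose distribution function is continuous and strictly increasing on $[0,\infty)$. Hence, for $0<\alpha<1$, we have $\alpha(K_n)\to\alpha$ exactly when $c_n\to c_\alpha$, where $c_\alpha>0$ is defined by
\[
\Pb(\|b\|\le c_\alpha)=1-\alpha .
\]

Following \cite{er2}, we call a sequence of sets $\Upsilon_n$ \emph{uniformly consistent} if, for every $\alpha\in(0,1)$, Kolmogorov tests with $\alpha(K_n)\to\alpha$ satisfy
\[
\limsup_{n\to\infty}\beta(K_n,\Upsilon_n)<1-\alpha .
\]
For sets of densities the term refers to the corresponding distribution functions.

\section{Consistency for alternatives given by distribution functions}\label{sdf}

\begin{theorem}\label{main}
Let $a>0$ and $0<e_1<e_2<1$. Then the sets \eqref{ups} are uniformly consistent. More precisely, if $\alpha(K_n)\to\alpha\in(0,1)$, then
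\begin{equation}\label{bound}
\limsup_{n\to\infty}\beta\bigl(K_n,\Upsilon_n(e_1,e_2,a)\bigr)\le 1-\alpha-\delta(c_\alpha),
\end{equation}
where the quantity
\[
\delta(c)=\bigl(1-e^{-a^2/2}\bigr)\,
\Pb\Bigl(\|b\|\le c,\ \min_{e_1\le t\le e_2}|b(t)|>c-\frac a2\Bigr)
\]
is positive for every $c>0$.
\end{theorem}

Since Theorem \ref{main} has no side conditions, it admits a converse. Among alternatives with bounded $\sqrt n\,T(F)$, an interior deviation is also necessary.

\begin{theorem}\label{crit}
Nonempty sets $\Upsilon_n\subset\Im$ are uniformly consistent if and only if for every $M>0$ there are $a>0$ and $0<e_1<e_2<1$ such that, for all large $n$,
\begin{equation}\label{incl}
\{F\in\Upsilon_n:\ \sqrt n\,T(F)\le M\}\subset\Upsilon_n(e_1,e_2,a).
\end{equation}
\end{theorem}

\section{Consistency for alternatives given by densities}\label{sden}

Let $\phi\not\equiv0$ be a continuously differentiable function on $\mathbb R$ with compact support, for instance a smooth mother wavelet. Put
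\[
\phi_{ji}(x)=2^{j/2}\phi(2^jx-i),\qquad \theta_{ji}(f)=\int_0^1f(x)\phi_{ji}(x)\,dx .
\]

\begin{theorem}\label{dens}
Fix $a>0$ and $0<e_1<e_2<1$. Let $\Psi_n$ consist of the probability densities $1+f$ on $[0,1]$ such that $|\theta_{ji}(f)|>a\,2^{j/2}n^{-1/2}$ for at least one $\phi_{ji}$ supported in $[e_1,e_2]$. Then the sets $\Psi_n$ are uniformly consistent.
\end{theorem}

If $2^j$ is of order $n^{1/2-r}$ with $0<r<1/2$, the threshold is of order $n^{-1/4-r/2}$. This recovers the sufficient condition for consistency in \cite[Theorem 4.1]{er2}, with no assumption on the remaining coefficients.

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}

We use the Pr\'ekopa--Leindler inequality in the following form, proved in Subsection \ref{spl}. If $g,h\ge0$ are bounded Borel functions on $\mathbb R^d$ with bounded supports, then
\begin{equation}\label{pl}
g(y+z)\,g(y-z)\le h(z)^2\ \text{ for all } y,z
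\qquad\Longrightarrow\qquad \int g\le\int h .
\end{equation}

\begin{proposition}\label{gauss}
Let $a,c>0$, and let $u$ be any bounded function on $[0,1]$ with $|u(t)|\ge a$ at a point $t\in(0,1)$. Then
\[
\Pb(\|b+u\|\le c)\le\Pb(\|b\|\le c)
-\bigl(1-e^{-a^2/2}\bigr)\,\Pb\Bigl(\|b\|\le c,\ |b(t)|>c-\frac a2\Bigr).
\]
\end{proposition}

\begin{proof}
Take distinct points $t_1=t,t_2,t_3,\dots$ forming a dense subset of $(0,1)$, and put $\xi=(b(t_i))_{i\le d}$ and $v=(u(t_i))_{i\le d}$. The vector $\xi$ has a nonsingular covariance matrix $\Sigma$. Its density $p$ is proportional to $e^{-Q/2}$, where $Q(x)=x^T\Sigma^{-1}x$. Define
\[
g(x)=p(x)\,\mathbf 1_{\{|x+v|_\infty\le c\}},\qquad
h(z)=p(z)\,\mathbf 1_{\{|z|_\infty\le c\}}\cdot
\begin{cases}
e^{-a^2/2},& |z_1|>c-a/2,\\
1,& \text{otherwise}.
\end{cases}
\]

We check the hypothesis of \eqref{pl}. Suppose that $g(y+z)g(y-z)>0$. By the parallelogram identity,
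\[
g(y+z)\,g(y-z)=p(z)^2e^{-Q(y)}\le p(z)^2 .
\]
Also $|y_i+v_i\pm z_i|\le c$ for both signs, that is,
\[
|y_i+v_i|+|z_i|\le c,\qquad 1\le i\le d .
\]
Hence $|z|_\infty\le c$. If in addition $|z_1|>c-a/2$, then $|y_1+v_1|<a/2$, and so $|y_1|>a/2$. The Cauchy--Schwarz inequality gives $y_1^2\le\Sigma_{11}Q(y)\le Q(y)/4$, so in this case $Q(y)>a^2$. Thus the hypothesis holds.

By \eqref{pl},
\begin{align*}
\Pb(\|b+u\|\le c)&\le\int g\le\int h\\
&=\Pb(|\xi|_\infty\le c)-\bigl(1-e^{-a^2/2}\bigr)\,
\Pb\Bigl(|\xi|_\infty\le c,\ |b(t)|>c-\frac a2\Bigr).
\end{align*}
As $d\to\infty$, the events $\{|\xi|_\infty\le c\}$ decrease to $\{\|b\|\le c\}$, because $b$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use Donsker's theorem for uniform samples in its almost sure form \cite[Theorem 3.1.1]{sw}. It provides, on one probability space, a Brownian bridge $b$ and for each $n$ a uniform sample of size $n$, with empirical distribution function $G_n$, such that $b_n=\sqrt n(G_n-F_0)$ satisfies $\|b_n-b\|\to0$ almost surely. Let $\omega$ be the modulus of continuity of $b$.

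For any $F\in\Im$, the quantile transform turns the uniform sample into a sample from $F$ with $\hat F_n=G_n\circ F$. Put $u=\sqrt n(F-F_0)$. Then
\begin{equation}\label{rep}
\sqrt n\,T(\hat F_n)=\|b_n\circ F+u\|,\qquad
\|b_n\circ F-b\|\le\|b_n-b\|+\omega\bigl(\|u\|/\sqrt n\bigr).
\end{equation}
If the test accepts, the first relation gives $\|u\|\le c_n+\|b_n\|$, and then the second gives
\[
\|b+u\|\le\rho_n:=c_n+\|b_n-b\|+\omega\bigl((c_n+\|b_n\|)/\sqrt n\bigr).
\]
The random variables $\rho_n$ do not depend on $F$ and tend to $c_\alpha$ almost surely.

Fix $c>c_\alpha$. If $F\in\Upsilon_n(e_1,e_2,a)$, then $|u(t)|>a$ for some $t\in[e_1,e_2]$. By Proposition \ref{gauss},
\begin{align*}
\beta(K_n,F)&\le\Pb(\|b+u\|\le c)+\Pb(\rho_n>c)\\
&\le\Pb(\|b\|\le c)-\delta(c)+\Pb(\rho_n>c).
\end{align*}
Take the supremum over $F$, let $n\to\infty$, and then let $c\downarrow c_\alpha$. This proves \eqref{bound}, since $\delta$ is right-continuous by dominated convergence.

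Finally, let $c>0$ and choose $m$ with $\max(0,c-a/2)<m<c$. Let $w$ be the polygonal function with vertices $(0,0)$, $(e_1,m)$, $(e_2,m)$, $(1,0)$. The event in the definition of $\delta(c)$ contains $\{\|b-w\|<\varepsilon\}$ for small $\varepsilon>0$. This has positive probability, because the support of the Brownian bridge consists of all continuous functions vanishing at $0$ and $1$. Hence $\delta(c)>0$.
\end{proof}

\subsection{Proofs of Theorems \ref{crit} and \ref{dens}}

We keep the notation of the preceding proof.

\begin{proof}[Proof of Theorem \ref{crit}]
Suppose the condition holds, and fix $\alpha$. Choose $M$ with $\Pb(c_\alpha+\|b\|\ge M)<1-\alpha$. Acceptance implies $\|u\|\le c_n+\|b_n\|$. Therefore all alternatives with $\|u\|>M$ satisfy
\[
\beta(K_n,F)\le\Pb(c_n+\|b_n\|\ge M),
\]
and the upper limit of the right-hand side is less than $1-\alpha$. The other alternatives are covered by \eqref{incl} and Theorem \ref{main}.

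The converse is an asymptotic form of the endpoint effect in \cite{massey}. Suppose the condition fails for some $M$. Then for $k\ge3$ there are $n_k\uparrow\infty$ and $F_k\in\Upsilon_{n_k}$ such that $u_k=\sqrt{n_k}(F_k-F_0)$ satisfies $\|u_k\|\le M$ and $|u_k|\le1/k$ on $[1/k,1-1/k]$. Since $b(0)=b(1)=0$,
\[
\|b+u_k\|\le\max\bigl\{\|b\|+1/k,\ M+\omega(1/k)\bigr\}.
\]
By \eqref{rep}, the upper limit of the test statistics along this subsequence is almost surely at most $\max\{\|b\|,M\}$. Choose $\alpha$ with $c_\alpha>M$. Almost surely on $\{\|b\|<c_\alpha\}$, the test accepts for all large $k$. Fatou's lemma gives $\liminf_k\beta(K_{n_k},F_k)\ge1-\alpha$, so the sets $\Upsilon_n$ are not uniformly consistent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dens}]
Let $F$ have density $1+f$, and let $\phi_{ji}$ be supported in $[e_1,e_2]$. Put $L=\int|\phi'|$. Integration by parts gives
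\[
\sqrt n\,|\theta_{ji}(f)|=\Bigl|\int_{e_1}^{e_2}u(x)\,\phi_{ji}'(x)\,dx\Bigr|
\le2^{j/2}L\sup_{e_1\le x\le e_2}|u(x)|.
\]
Thus every density in $\Psi_n$ has its distribution function in $\Upsilon_n(e_1,e_2,a/L)$, and Theorem \ref{main} applies.
\end{proof}

\subsection{Proof of the Pr\'ekopa--Leindler inequality}\label{spl}

Implication \eqref{pl} is the case $g_1(x)=g(x)$, $g_2(x)=g(-x)$ of the following lemma. For completeness we recall its standard proof; see \cite{gar}.

\begin{lemma}[\cite{pre,lei}]
Let $g_1,g_2,h\ge0$ be bounded Borel functions on $\mathbb R^d$ with bounded supports. If $g_1(x)g_2(x')\le h\bigl((x+x')/2\bigr)^2$ for all $x,x'$, then $\int g_1\int g_2\le(\int h)^2$.
\end{lemma}

\begin{proof}
Let $d=1$. Unless $g_1$ or $g_2$ vanishes identically, we may rescale so that $\sup g_1=\sup g_2=1$. For $0<s<1$ take nonempty compact sets $A\subset\{g_1>s\}$ and $B\subset\{g_2>s\}$. The set $\{h>s\}$ contains $(A+\min B)/2$ and $(\max A+B)/2$, which have just one common point. By inner regularity of Lebesgue measure $\lambda$,
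\[
2\lambda(h>s)\ge\lambda(g_1>s)+\lambda(g_2>s).
\]
Integrating over $s\in(0,1)$ gives $2\int h\ge\int g_1+\int g_2\ge2(\int g_1\int g_2)^{1/2}$.

For $d>1$, the one-dimensional case shows that the integrals of $g_1,g_2,h$ over the last coordinate satisfy the hypothesis in $\mathbb R^{d-1}$. Induction and Fubini's theorem finish the proof.
\end{proof}

\end{document}
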